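\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cC}{\mathcal C}
\DontPrintSemicolon

\title{The Price of Changing the Order\\ in Repeated Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
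We ask how far dimension-free learning extends in the repeated prophet inequality. For $n$ boxes inspected in one fixed order, \citet{wang} obtained regret $O(\sqrt T\log^2(nT))$ under prefix feedback. We let the same boxes arrive in a different announced order in each round, and we show that dependence on $n$ then becomes necessary. If the orders are chosen in advance, the minimax regret is $\Theta(\sqrt{T\log n})$ for $4\le n\le T$, whereas full feedback allows $O(\sqrt T)$. The lower bound slides a window across the boxes and hides a logarithmically correlated perturbation in their means. The matching algorithm is efficient and handles every such sequence of orders. If the orders are chosen adaptively, logarithmic dependence on $n$ is impossible: the regret is $\Omega(\min\{n,T\}^{1/4}\sqrt T)$, even with full feedback.
\end{abstract}

\section{Introduction}

In a prophet inequality, a decision maker opens boxes with independent random values one after another and may keep only the value currently in view. If the distributions are known, backward induction finds the best stopping rule, which earns at least half of the expected maximum \citep{ks,sc}. If they are unknown and the problem recurs for $T$ rounds, this rule has to be learned. Under \emph{prefix feedback}, the learner sees only the boxes it opens.

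The cost of learning depends remarkably little on the number $n$ of boxes. \citet{jin} showed that the number of complete samples needed is independent of $n$. Under prefix feedback, \citet{wang} improved the $\widetilde O(\sqrt{nT})$ regret of \citet{liu} to $O(\sqrt T\,[1+\log(nT)]^2)$, and asked whether any dependence on $n$ is needed.

The sample bound and the regret bound use the arrival order in different ways. A complete sample is equally useful for every order. Hence \citet{jin} implies $O(\sqrt T)$ regret under full feedback even if the order follows an arbitrary timetable, as when a seller meets the same customers at different appointments each day. The argument of \citet{wang} instead relies on all observed sets being prefixes of a single order. This suggests a question.
\begin{quote}
\emph{How must regret depend on $n$ when the same boxes are presented in changing orders?}
\end{quote}

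We determine the answer for orders that are fixed before play. For $4\le n\le T$, the minimax regret is
\[
\Theta\bigl(\sqrt{T\log n}\bigr).
\]
Thus the guarantee of \citet{wang} extends to all such schedules, its factor $\log^2(nT)$ can be lowered to $\sqrt{\log n}$, and in this generality it can be lowered no further. In particular, prefix feedback is worse than full feedback by an unbounded factor. The extension ends there: an adversary who chooses each order after seeing earlier values forces regret $\Omega(n^{1/4}\sqrt T)$. Both lower bounds use changing orders and make no claim about a single fixed order.

\paragraph{The challenge}
Consider $2K$ boxes, each holding a prize with probability of order $1/K$. The learner first sees a sure offer, then a window of $K$ of these boxes, and then a sure value that is too good to pass. It must decide whether the window is worth more than the offer. Let the window advance by one box every $T/K$ rounds. A box that entered $r$ steps ago has been seen about $rT/K$ times, so the natural estimate of the window's value has variance of order
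\[
\sum_{r=1}^K\frac{1/K}{rT/K}\approx\frac{\log K}{T}.
\]
This calculation is not yet a lower bound. Independent perturbations that are large enough to create such uncertainty also move the window's value far from the offer, which makes the decision easy. We need one family of instances on which the decision stays hard for all windows.

Changing orders also obstruct the known upper bound. For a fixed order, sample counts decrease along the boxes, so there are few rounded count profiles and a union bound over them is cheap. With changing orders there are exponentially many profiles, and the realized one depends on the data.

\paragraph{Our approach}
For the lower bound, we perturb the boxes by the \emph{increments} of a logarithmically correlated Gaussian sequence. Window sums then telescope. A reflection of the sequence reverses the correct decision while mainly altering boxes that have hardly been seen. For the upper bound, we charge variance to the \emph{last} box whose value exceeds a given height. Observing that box reveals all the others above this height, whatever the order. We then assign rounds at random to a hierarchy of learners, each trained on data gathered by the learners below it. This makes each learner's sample counts independent of its sample values.

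\section{Related Work}

\paragraph{Classical prophet inequality}
The factor $1/2$ of \citet{ks} is attained by a single threshold \citep{sc}, and one sample per box suffices to attain it \citep{rww}. These results compare with the realized maximum. Our benchmark is the best stopping rule for the current order.

\paragraph{Repeated prophet inequality}
For a fixed order, \citet{gat} proved an $\Omega(\sqrt T)$ lower bound, and an $\widetilde O(n^3\sqrt T)$ upper bound using only rewards. With prefix feedback, \citet{agn} obtained $\widetilde O(n\sqrt T)$ and \citet{liu} obtained $\widetilde O(\sqrt{nT})$, a rate that \citet{hg} extended to strongly monotone problems. \citet{hks} allow orders drawn from a fixed distribution and revealed box by box. Their upper bounds for that model use full feedback and grow at least polynomially in $n$. The closest work is \citet{wang}. From it we take the ideas of exploiting nested prefixes and of adding position-dependent bonuses to empirical backward induction. The backward martingale of Bellman errors that we use comes from \citet{jin}.

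\paragraph{Changing action sets and adaptivity}
\citet{lwz} showed that changing action sets cost an extra $\sqrt{\log T}$ in linear bandits. Theorem~\ref{thm:lower} has a similar message, with a different construction. Splitting rounds into layers to restore independence is due to \citet{auer}, and \citet{lwz} save logarithms through geometric layer sizes and variable confidence levels. Our adaptive lower bound is in the spirit of those for adaptive data analysis \citep{hu,elder} and for regression with adaptive covariates \citep{lat}.

\section{Problem Setting and Main Results}

Boxes $1,\dots,n$ have unknown distributions $D_1,\dots,D_n$ on $[0,1]$, with product $D$. At the start of round $t$, an order $\rho_t$ of all $n$ boxes is announced, and a fresh value vector is drawn from $D$. The learner opens the boxes in this order and accepts one irrevocably. It observes the values up to and including the accepted one. Under \emph{full feedback}, it also sees the other values after the round.

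Let $V_t^\star$ be the largest expected reward of a stopping rule in the order $\rho_t$. The \emph{gap} $\Delta_t(\sigma)$ of a stopping rule $\sigma$ is $V_t^\star$ minus its expected reward. All stopping rules are allowed, including those that are not threshold policies. If $\sigma_t$ is played in round $t$, the regret is $\Reg_T=\E\sum_{t=1}^T\Delta_t(\sigma_t)$.

A schedule $(\rho_1,\dots,\rho_T)$ is \emph{oblivious} if it is fixed before play. It is \emph{adaptive} if $\rho_t$ may depend on $D$, on private randomness, and on the complete value vectors of earlier rounds. Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We do not optimize them.

\begin{theorem}[Oblivious lower bound]\label{thm:lower}
For all $n\ge4$ and $T\ge1$ there is an oblivious schedule such that every learner with prefix feedback, even one that knows the schedule, has $\Reg_T\ge c\sqrt{T\log\min\{n,T\}}$ for some $D$.
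\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For all $n\ge2$, all $T$, all $D$ and every oblivious schedule, Algorithm~\ref{alg} satisfies $\Reg_T\le C\sqrt{T\log n}$. It runs in polynomial time and does not use future orders.
\end{theorem}

\begin{theorem}[Adaptive lower bound]\label{thm:adaptive}
If $\min\{n,T\}\ge C$, then every learner, even with full feedback, has $\Reg_T\ge c\min\{n,T\}^{1/4}\sqrt T$ for some $D$ and some adaptive schedule.
\end{theorem}

For comparison, \citet[Theorem~1]{jin} learn a rule with gap at most $\eps$, with probability $1-\delta$, from $O(\eps^{-2}\log^2(e/\delta))$ complete samples. Apply this to $\rho_t$ and the first $t-1$ vectors, and integrate the tail. The expected gap is $O(t^{-1/2})$, so full feedback gives regret $O(\sqrt T)$ on every oblivious schedule.

\section{The Lower Bounds}

\subsection{An offer, a window and a wall}

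Both lower bounds use the same boxes. Fix $K\ge1$ with $2K+2\le n$, and put $\bar\theta=1/(8K)$.
\begin{itemize}
\item The \emph{offer} has the deterministic value $1-\frac12e^{-1/8}$.
\item The \emph{wall} has the deterministic value $\frac12$.
\item There are $2K$ \emph{lotteries}. Lottery $j$ has value $1$ with probability $1-e^{-\theta_j}$ and value $0$ otherwise.
\end{itemize}
Any further boxes have value $0$. Call $\theta$ \emph{admissible} if $|\theta_j-\bar\theta|\le\bar\theta/2$ for all $j$. A \emph{window} is a set $W$ of $K$ lotteries. Its order presents the offer, then $W$, then the wall, and then everything else. Define
\[
h=\sum_{j\in W}(\theta_j-\bar\theta).
\]
A rule \emph{errs} if it accepts the offer when $h>0$ or rejects it when $h<0$.

\begin{lemma}[Loss and information]\label{lem:gadget}
For admissible $\theta$, every stopping rule has gap at least
\[
\tfrac13|h|\,\Pp(\text{it errs})+\tfrac14\Pp(\text{it passes the wall}).
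\]
For admissible $\theta,\theta'$, the two laws of lottery $j$ satisfy $\KL\le\chi^2\le32K(\theta_j-\theta_j')^2$.
\end{lemma}

\begin{proof}
The gap is the expected sum of the losses of the individual decisions, each measured against backward induction. The optimal value behind the wall is at most $\sum_{j\notin W}\theta_j\le3/16$, so passing the wall loses at least $1/4$. The optimal value after the offer is therefore $1-\frac12e^{-1/8-h}$. Subtracting the offer leaves $\frac12e^{-1/8}(1-e^{-h})$. As $|h|\le1/16$, this has the sign of $h$ and magnitude at least $|h|/3$.

For Bernoulli laws, $\chi^2=(p-p')^2/(p'(1-p'))$. Here $|p-p'|\le|\theta_j-\theta'_j|$ and $p'(1-p')\ge\theta_j'e^{-2\theta_j'}\ge1/(32K)$.
\end{proof}

\subsection{A sliding window}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
K=\min\{\lfloor n/2\rfloor-1,\lfloor T^{1/3}\rfloor\},\qquad N=\lfloor T/K\rfloor,\qquad H_K=\sum_{r=1}^K\frac1r.
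\]
Then $KN\ge T/2$ and $H_K\ge\log(K+1)\ge\frac13\log\min\{n,T\}$. The schedule has $K$ epochs of $N$ rounds, and epoch $e$ uses the window $\{e+1,\dots,e+K\}$. Leftover rounds repeat the last window.

We may assume that the learner has regret at most $\sqrt{TH_K}$ on every admissible instance, since otherwise we are done. By Lemma~\ref{lem:gadget}, it then passes the wall at most $4\sqrt{TH_K}$ times in expectation.

\emph{The prior.} Let $\gamma^2=2^{-18}/T$, and let $Z_0,\dots,Z_{2K}$ be centered and jointly Gaussian with
\[
\Cov(Z_i,Z_j)=\gamma^2\sum_{r=|i-j|+1}^K\frac1r .
\]
To see that this is a covariance, write the sum as $\sum_{r=1}^Kc_r(r-|i-j|)^+$, where $c_r=\frac1r-\frac1{r+1}$ for $r<K$ and $c_K=\frac1K$. Each kernel $(r-|i-j|)^+$ is the covariance of moving sums of $r$ independent standard normals.

Put $\theta_j=\bar\theta+Z_j-Z_{j-1}$. Each increment has variance $2\gamma^2$. By Chebyshev's inequality, $\theta$ is inadmissible with probability at most $2K\cdot2\gamma^2(16K)^2\le2^{-8}$. In epoch $e$ we have
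\[
h=Z_{e+K}-Z_e,
\]
and the two terms are independent with variance $s^2:=\gamma^2H_K$.

\emph{A reflection.} Fix $e$ and define
\[
Z_j'=Z_j-2Z_{e+K}\frac{\Cov(Z_j,Z_{e+K})}{s^2}.
\]
This negates $Z_{e+K}$ and preserves the Gaussian component independent of it. Hence $Z'$ has the same law as $Z$, and $Z_e'=Z_e$. Let $\theta'$ and $h'$ correspond to $Z'$. Let $\mathcal E$ be the event that $s\le Z_{e+K}\le2s$, that $|Z_e|\le s/2$, and that $\theta$ and $\theta'$ are both admissible. Then
\[
\Pp(\mathcal E)\ge0.135\cdot0.38-2^{-7}\ge\tfrac1{25},
\]
and on $\mathcal E$ we have $h\ge s/2$ and $h'\le-s/2$.

\emph{The reflection is hard to detect.} Fix an outcome in $\mathcal E$. Put $r_j=e+K-j+1$ for $j\le e+K$, and $r_j=j-e-K$ otherwise. The covariance formula gives
\[
|\theta_j-\theta_j'|\le\frac{4\gamma}{r_j\sqrt{H_K}}\,\ind\{r_j\le K\}.
\]
A lottery $j\le e+K$ lies in the window during at most $r_j$ of the first $e$ epochs, and a lottery $j>e+K$ during none of them. Any other observation requires passing the wall. By the chain rule and Lemma~\ref{lem:gadget}, the learner's transcripts through epoch $e$ under $\theta$ and $\theta'$ satisfy
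\[
\KL\le32K\,\frac{16\gamma^2}{H_K}\sum_{r=1}^K\frac{rN+8\sqrt{TH_K}}{r^2}
\le512\gamma^2\bigl(KN+14K\sqrt T\bigr)\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The correct decisions are opposite, so in each round of epoch $e$ the two probabilities of erring sum to at least $1/2$.

Let $f_t(Z)$ be the expected gap in such a round $t$, with $f_t=0$ for inadmissible $\theta$. Lemma~\ref{lem:gadget} gives
\[
2\,\E f_t(Z)\ge\E\bigl[(f_t(Z)+f_t(Z'))\ind_{\mathcal E}\bigr]\ge\frac1{25}\cdot\frac s6\cdot\frac12 .
\]
Summing over all $KN$ rounds, some admissible instance has regret at least $Ts/1200\ge c\sqrt{TH_K}$.
\end{proof}

\subsection{An adaptively chosen window}

An adaptive adversary can tilt the window toward what the learner does not yet know. A small tilt reveals little, so it can be repeated many times.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
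Set
\[
K=\min\{\lfloor n/2\rfloor-1,T\},\quad k=\lceil\sqrt K\rceil,\quad N=\lfloor T/k\rfloor,\quad \beta=\frac1{32\sqrt{KT}},\quad\lambda=\frac1{32\sqrt k}.
\]
Group the lotteries into pairs $(i,+1),(i,-1)$ for $i\in[K]$. Draw independent uniform signs $\omega_i$ and put $\theta_{(i,a)}=\bar\theta+a\beta\omega_i$, which is admissible. By Lemma~\ref{lem:gadget}, the laws of $m$ rounds of values of pair $i$ under the two choices of $\omega_i$ satisfy, in either direction,
\begin{equation}\label{eq:pair}
\KL\le\log(1+\chi^2)\le2m\cdot32K(2\beta)^2=\frac m{4T}.
\end{equation}

\emph{The adversary.} There are $k$ epochs of $N$ rounds, and leftover rounds are ignored. At the start of an epoch, let $\mathcal H_i$ consist of all earlier values and hints of pair $i$, and let $\mu_i=\E[\omega_i\mid\mathcal H_i]$. Independently for each pair, the adversary draws a new \emph{hint} $\zeta_i\in\{\pm1\}$ with
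\[
\Pp(\zeta_i=1\mid\mathcal H_i,\omega_i)=\tfrac12\bigl(1+\lambda(\omega_i-\mu_i)\bigr).
\]
It also draws a fresh uniform sign $s$, sets $\xi_i=s\zeta_i$, and uses the window $\{(i,\xi_i):i\in[K]\}$ throughout the epoch. Thus
\[
h=s\beta\,\Xi,\qquad\text{where }\Xi=\sum_i\zeta_i\omega_i .
\]
The variables $\omega_i$, the values and the hints are independent across pairs.

\emph{The decision matters.} Compare the laws of $\mathcal H_i$ under $\omega_i=1$ and $\omega_i=-1$. Each hint contributes at most $\lambda^2/(\frac14-\lambda^2)\le5\lambda^2$ to their KL divergence. With \eqref{eq:pair}, the total is at most $\frac14+5k\lambda^2\le\frac12$. Their total variation distance equals $\E|\mu_i|$, so $\E\mu_i^2\le\frac12$. Hence $\E[\zeta_i\omega_i]=\lambda(1-\E\mu_i^2)\ge\lambda/2$. For large $K$, Chebyshev's inequality gives
\begin{equation}\label{eq:Xi}
\Pp(\Xi<\lambda K/4)\le\frac{16}{\lambda^2K}\le\frac18.
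\end{equation}

\emph{The sign stays hidden.} Let $\mathcal F$ contain all values, hints and signs $s$ of earlier epochs. Give the learner $\mathcal F$, the vector $\xi$, and all values of the current epoch. Given $\mathcal F$, the vector $\zeta$ is uniform, by the definition of $\mu_i$. So $s$ is uniform given $(\mathcal F,\xi)$.

Given $(\mathcal F,\xi,s)$, the $\omega_i$ are independent with means $\mu_i+s\xi_i\lambda(1-\mu_i^2)$. The new values of pair $i$ therefore have a law $Q_{i,s}$ that mixes the two $N$-round laws $P_+$ and $P_-$. Changing $s$ changes the mixing weight by at most $\lambda$. By convexity of $1/x$ and \eqref{eq:pair},
\[
\chi^2(Q_{i,+}\|Q_{i,-})\le\lambda^2\sum_x\frac{(P_+(x)-P_-(x))^2}{Q_{i,-}(x)}
\le\lambda^2\bigl(e^{N/(4T)}-1\bigr)\le\frac{\lambda^2}{2k}.
\]
Over all pairs, the KL divergence is at most $K\lambda^2/(2k)\le2^{-11}$. By Pinsker's inequality, every guess of $s$ is wrong with probability at least $3/8$.

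Read a rejection of the offer as the guess $s=1$, and an acceptance as the guess $s=-1$. By \eqref{eq:Xi}, each round has probability at least $1/4$ that the learner errs while $|h|\ge\beta\lambda K/4$. By Lemma~\ref{lem:gadget}, the regret averaged over $\omega$ is at least $kN\beta\lambda K/48\ge cK^{1/4}\sqrt T$. Some $\omega$ attains this bound.
\end{proof}

\section{The Algorithm}

We now turn to Theorem~\ref{thm:upper}. Put $L=1+\log n$ and $g=2^{32}$. We may assume that $T/L$ exceeds a large universal constant, since otherwise the bound $\Reg_T\le T$ suffices. Let $H$ be the least positive integer with $(g/2)^{-H}\le\sqrt{L/T}$. The algorithm has \emph{levels} $\ell=1,\dots,H$ with parameters
\[
\alpha_\ell=g^{\ell-H-1},\qquad
\eps_\ell=\sqrt{\frac L{\alpha_\ell T}},\qquad
p_\ell=\lceil L/\eps_\ell\rceil,\qquad
b_\ell=3g\,\eps_H\,(g/2)^{H-\ell}.
\]
Note that $p_\ell\ge1/\eps_\ell$ and $b_\ell\ge3g\eps_\ell$. Level $\ell$ owns a \emph{pilot} of $p_\ell$ complete value vectors, a \emph{store} of samples from each box, and a \emph{count} $m_i^\ell\ge p_\ell$ for each box.

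\paragraph{The rule of one level}
Fix a round and a level, drop the index $\ell$, and number the boxes by their current positions. For $x\in[0,1]^n$, with an empty maximum equal to zero, define
\begin{equation}\label{eq:w}
w_i(x)=\Bigl(x_i-\max_{j>i}x_j\Bigr)^+=\int_0^1\ind\Bigl\{x_i>u\ge\max_{j>i}x_j\Bigr\}\,du,
\qquad
\Gamma_k(x)=\sum_{i\le k}\frac{w_i(x)}{m_i}.
\end{equation}
Since $\sum_iw_i(x)=\max_ix_i$, we have $0\le\Gamma_k\le1/p$. Let $A_k=\E_D\Gamma_k(X)$, and let $\wh A_k$ be the average of $\Gamma_k$ over the pilot. The quantity $A_k$ controls the estimation variance up to position $k$. Put
\[
a_k=1+A_k/\eps^2,\qquad\wh a_k=1+\wh A_k/\eps^2,\qquad B_k=b\,\wh a_k^{3/4}.
\]
The \emph{bonus} $B_k$ is nondecreasing in $k$.

Let $\wh D_i$ be the empirical distribution of the first $m_i$ stored samples of box $i$. Run backward induction with the bonus added to the reward:
\[
U_{n+1}=B_n,\qquad U_i=\E_{\wh D_i}\max\{X_i+B_i,\,U_{i+1}\}.
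\]
Define the surplus $Y_i(x)=(x+B_i-U_{i+1})^+$ and its running total $G_k=\sum_{i\le k}Y_i(X_i)$. The rule of the level is
\begin{equation}\label{eq:rule}
R=\min\bigl(\{k:G_k>B_k\}\cup\{n\}\bigr).
\end{equation}
It forgoes attractive values until their total surplus exceeds the bonus. Write $R_t^\ell$ for the rule of level $\ell$ in round $t$, and let $R_t^0=n$ be full traversal.

\paragraph{The full horizon}
Counts and stores are filled in separate rounds, and those of level $\ell$ are filled only by rules of lower levels. Stores grow twice as fast as counts on average, so the required samples will almost always be present. The probabilities of the count and store labels in Algorithm~\ref{alg} sum to at most $\sum_{d\ge1}(2d+1)g^{-d}<1$.

\begin{algorithm}[ht]
\caption{Learning under changing orders}\label{alg}
\For{$\ell=1,\dots,H$}{
Play $3p_\ell$ full traversals. Use $p_\ell$ as the pilot of level $\ell$ and put the rest in its store\;
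Set $m_i^\ell=p_\ell$ for every box $i$\;}
\For{each remaining round $t$}{
If some store holds fewer samples of a box than its count, play full traversals until the end\;
Independently of the past, draw one of the following labels and act on it\;
\quad$\mathrm{count}(j)$, with probability $\alpha_j$ for each $j\in[H]$: play $R_t^{j-1}$, and add one to $m_i^\ell$ for every observed box $i$ and every $\ell\ge j$\;
\quad$\mathrm{store}(j,\ell)$, with probability $2\alpha_j$ for each $1\le j\le\ell\le H$: play $R_t^{j-1}$, and append the observed values to the store of level $\ell$\;
\quad$\mathrm{exploit}$, with the remaining probability: play $R_t^H$\;}
\end{algorithm}

For the analysis, draw in advance an infinite i.i.d.\ \emph{tape} for each level and box, and let the values entering that store be read from it in turn. The \emph{ideal process} forms $\wh D_i$ from the first $m_i$ tape entries, whether or not they have been read, and never aborts. It agrees with the algorithm until a store runs short. Appendix~\ref{app:counts} shows that this happens with probability at most $1/T$. Below, sums over $t$ run over the rounds after initialization.

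\begin{proposition}[Cumulative gap of a level]\label{prop:level}
In the ideal process, $\sum_t\E\,\Delta_t(R_t^\ell)\le Cb_\ell T$ for every $\ell\in[H]$.
\end{proposition}

The proof is in Section~\ref{sec:closure}. The next two sections supply its ingredients.

\section{Three Deterministic Lemmas}

For the first two lemmas, fix an order and take expectations only over a fresh $X\sim D$. A \emph{plan} is a nonnegative nondecreasing sequence $B$ together with numbers $U_1,\dots,U_{n+1}$ such that $U_{n+1}=B_n$. It defines $Y_i$, $G_k$ and $R$ as above. Its accumulated Bellman error is
\[
M_k=\sum_{i\le k}\bigl(U_i-U_{i+1}-\E Y_i(X_i)\bigr).
\]
Call the plan \emph{$\nu$-accurate} if $|M_k|\le B_k/g+\nu$ for all $k$, where $\nu\ge0$.

For any stopping rule $\sigma$, independence gives $\E\sum_{i\le\sigma}\E Y_i(X_i)=\E G_\sigma$, so $U_1=\E[U_{\sigma+1}+G_\sigma+M_\sigma]$. Since $U_{\sigma+1}+Y_\sigma(X_\sigma)=\max\{X_\sigma+B_\sigma,U_{\sigma+1}\}$, this becomes
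\begin{equation}\label{eq:identity}
U_1=\E[X_\sigma+B_\sigma+M_\sigma]+\Lambda(\sigma),\qquad
\Lambda(\sigma):=\E\bigl[G_{\sigma-1}+(U_{\sigma+1}-X_\sigma-B_\sigma)^+\bigr]\ge0.
\end{equation}
The positive part vanishes if $\sigma=n$ or $Y_\sigma(X_\sigma)>0$. One of these holds at $R$, because $B$ is nondecreasing. Also $G_{R-1}\le B_R$, so
\begin{equation}\label{eq:budget}
\Lambda(R)\le\E B_R.
\end{equation}

\begin{lemma}[The bonus bounds the gap]\label{lem:gap}
The rule of a $\nu$-accurate plan has gap at most $3\E B_R+2\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, every rule has $\E X_\sigma\le U_1+\nu$. By \eqref{eq:identity} and \eqref{eq:budget}, $\E X_R\ge U_1-3\E B_R-\nu$.
\end{proof}

The next lemma shows that a plan with a smaller bonus collects little bonus beyond the point where a coarser plan stops. This is why the coarser rule can gather its data.

\begin{lemma}[A coarse plan covers a fine plan]\label{lem:cover}
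Let $(B,U)$ and $(B',U')$ be $\nu$-accurate plans with rules $R$ and $R'$. If $B_k'\le B_k/12+\nu$ for all $k$, then
\[
\E B'_{R'}\le2\E B'_R+\frac1g\E B_R+4\nu.
\]
\end{lemma}

\begin{proof}
Let $S$ be the first position with $Y_S(X_S)>0$ in the unprimed plan, or $n$ if there is none. Then $S\le R$. Put $\sigma=R'$ and $\tau=\min\{\sigma,S\}$.

We have $G_{\tau-1}=0$, and the positive part in $\Lambda(\tau)$ vanishes unless $\tau=\sigma$. Hence $\Lambda(\sigma)-\Lambda(\tau)\ge\E G_{\sigma-1}$. Applying \eqref{eq:identity} to $\sigma$ and $\tau$ in the unprimed plan gives
\[
\E[X_\tau-X_\sigma]\ge\E[B_\sigma-B_\tau+G_{\sigma-1}]-\frac2g\E B_\sigma-2\nu.
\]
In the primed plan, \eqref{eq:identity} and \eqref{eq:budget} give
\[
\E[X_\tau-X_\sigma]\le\E[B'_\sigma+M'_\sigma-M'_\tau]+\Lambda'(\sigma)\le3\E B'_\sigma+2\nu.
\]
The variable $B_\sigma-B_\tau+G_{\sigma-1}$ is nonnegative. When $\sigma>R$ it is at least $B_\sigma$, because then $G_{\sigma-1}\ge G_R>B_R\ge B_\tau$. Write $z=\E[B_\sigma\ind\{\sigma>R\}]$, so that $\E B_\sigma\le\E B_R+z$. The two displays yield $z\le3\E B'_\sigma+\frac2g(\E B_R+z)+4\nu$, and therefore
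\[
z\le6\E B'_\sigma+\frac4g\E B_R+8\nu.
\]
Finally, $\E B'_\sigma\le\E B'_R+z/12+\nu$. Substituting the bound on $z$ and rearranging proves the claim.
\end{proof}

The third lemma is the form of nesting that survives a change of order. Fix a level $\ell$ and a number $\vartheta>0$, and let $\cC$ be the set of rounds labelled $\mathrm{count}(\ell)$. For $t\in\cC$, evaluate this level's $A_k$ at the stopping position. Split it as $A_t^++A_t^-$, where $A_t^+$ contains the boxes with $m_i\ge\vartheta$ and $A_t^-$ contains the others.

\begin{lemma}[Counting without a common order]\label{lem:count}
For every sequence of orders and stopping positions,
\[
\sum_{t\in\cC}A_t^+\le1+\log\Bigl(1+\frac{|\cC|}\vartheta\Bigr),\qquad
\sum_{t\in\cC}(A_t^-)^{3/4}\le4n\vartheta^{1/4}.
\]
\end{lemma}

\begin{proof}
Fix a value for each box and a height $u$, and let $J$ be the set of boxes whose values exceed $u$. This set does not depend on the order. In any round, the integrand in \eqref{eq:w} is nonzero only for the last member of $J$. If that member is observed, then all of $J$ is observed and all counts in $J$ increase. So in the $r$th round of $\cC$ in which this happens, every count in $J$ is at least $r$. The total contribution to the first sum is at most
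\[
\sum_{r=1}^{|\cC|}\frac1{\max\{r,\vartheta\}}\le1+\log(1+|\cC|/\vartheta).
\]
Integrating over $u$ and averaging over the values proves the first bound.

For the second, $(A_t^-)^{3/4}$ is at most the sum of $m_i^{-3/4}$ over observed boxes with $m_i<\vartheta$. Each observation increases the count, so each box contributes at most $\sum_{1\le m<\vartheta}m^{-3/4}\le4\vartheta^{1/4}$ in total.
\end{proof}

\section{Concentration Bound}

Consider the ideal process. By induction on $\ell$, the counts of level $\ell$ are determined by the labels, the value vectors of the count rounds, and the tapes and pilots of levels below $\ell$. This is where we use that the schedule is oblivious. Conditional on its counts, the tapes and pilot of level $\ell$ are therefore still independent samples from the true distributions.

\begin{lemma}[Accuracy at all positions]\label{lem:conc}
For each round and level there is a random variable $\kappa\ge0$ with $\E\kappa\le C$ such that, for all $k$,
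\[
|M_k|\le\eps\bigl(a_k^{3/4}+\kappa\bigr),\qquad
\wh a_k^{3/4}\le3a_k^{3/4}+\kappa,\qquad
a_k^{3/4}\le3\wh a_k^{3/4}+\kappa.
\]
\end{lemma}

\begin{proof}
Condition on the counts, so that $a_k$ is deterministic. Since $\Gamma_k\le1/p$ and $p\eps\ge1$, the variable $\wh a_k-1$ is a sum of $p$ independent $[0,1]$-valued variables, with total mean $a_k-1$. Consequently
\begin{equation}\label{eq:pilot}
\E(\wh a_k-a_k)^4\le a_k+3a_k^2\le4a_k^2,\qquad\|\wh A_k\|_2\le\eps^2a_k.
\end{equation}
Appendix~\ref{app:moment} shows that $M_k^*=\max_{j\le k}|M_j|$ satisfies
\begin{equation}\label{eq:fourth}
\E(M_k^*/\eps)^4\le Ca_k^2.
\end{equation}

For each $j\ge0$ such that $I_j=\{k:2^j\le a_k<2^{j+1}\}$ is nonempty, let $k^-$ and $k^+$ be its first and last elements, and put
\[
W_j=\max\bigl\{M^*_{k^+}/\eps,\ |\wh a_{k^+}-a_{k^+}|,\ 4|\wh a_{k^-}-a_{k^-}|\bigr\}.
\]
Then $\E W_j^4\le C4^j$. Define $\kappa=\sum_j(W_j-2^{3j/4})^+$. Since $(w-y)^+\le w^4/y^3$ for $w\ge0$ and $y>0$, we get $\E\kappa\le C\sum_j2^{-j/4}\le C$.

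For $k\in I_j$, monotonicity in $k$ shows that each of
\[
|M_k|/\eps-a_k^{3/4},\qquad\wh a_k-4a_k,\qquad a_k-4\wh a_k
\]
is at most $W_j-2^{3j/4}\le\kappa$. To finish, use that $x^{3/4}$ is $1$-Lipschitz on $[1,\infty)$ and that $4^{3/4}<3$.
\end{proof}

\section{Level Closure and Final Regret}\label{sec:closure}

In this section, expectations include both the ideal process and the fresh vector on which a rule is evaluated. We suppress the round index on plans and rules.

\begin{proof}[Proof of Proposition~\ref{prop:level}]
We first bound the bonus of level $\ell$ at the stopping position of level $\ell-1$. Put $\mu=\alpha_\ell T$, so that $\E|\cC|\le\mu$ and $\eps_\ell^{-2}=\mu/L$. Apply Lemma~\ref{lem:count} with $\vartheta=\mu/n^4$. Using $(1+x+y)^{3/4}\le1+x+y^{3/4}$ and Jensen's inequality,
\[
\E\sum_{t\in\cC}\bigl(a^\ell_{R^{\ell-1}}\bigr)^{3/4}
\le\mu+\frac\mu L\bigl(1+\log(1+n^4)\bigr)+4\Bigl(\frac\mu L\Bigr)^{3/4}\mu^{1/4}\le9\mu.
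\]
The label of a round is independent of that round's counts and rules. So the same sum over all rounds has expectation at most $9\mu/\alpha_\ell=9T$. Lemma~\ref{lem:conc} now gives
\begin{equation}\label{eq:potential}
\sum_t\E B^\ell_{R^{\ell-1}}\le Cb_\ell T.
\end{equation}

Next we check the hypotheses of Lemma~\ref{lem:cover}. In a given round, let $\kappa_\ell$ be the variable of Lemma~\ref{lem:conc} for level $\ell$. Since $b_\ell\ge3g\eps_\ell$,
\begin{equation}\label{eq:accurate}
|M_k^\ell|\le B_k^\ell/g+2\eps_\ell\kappa_\ell.
\end{equation}
For $\ell\ge2$, the algorithm keeps $m_i^\ell\ge m_i^{\ell-1}$, so $a_k^\ell\le g\,a_k^{\ell-1}$. Apply Lemma~\ref{lem:conc} at both levels, and use $b_{\ell-1}=gb_\ell/2$:
\[
B_k^\ell\le18g^{-1/4}B_k^{\ell-1}+b_\ell\bigl(3g^{3/4}\kappa_{\ell-1}+\kappa_\ell\bigr).
\]
Here $18g^{-1/4}<1/12$. Thus Lemma~\ref{lem:cover} applies to levels $\ell-1$ and $\ell$ with $\nu=3gb_\ell(\kappa_{\ell-1}+\kappa_\ell)$, and $\E\nu\le Cb_\ell$.

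Let $y_\ell=b_\ell^{-1}\sum_t\E B^\ell_{R^\ell}$. Summing Lemma~\ref{lem:cover} over rounds and using \eqref{eq:potential} gives
\[
y_\ell\le CT+\tfrac12y_{\ell-1}\qquad(\ell\ge2).
\]
Also $y_1\le CT$ by \eqref{eq:potential}, since $R^1\le n=R^0$. Hence $y_\ell\le2CT$ for every $\ell$. Lemma~\ref{lem:gap} and \eqref{eq:accurate} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Initialization takes $3\sum_\ell p_\ell=O(\sqrt{TL})$ rounds. A shortage costs at most $1$ in expectation. Since gaps are nonnegative, the rest of the regret is at most the expected total gap of the ideal process.

The rule of level $H-d$ is played with probability at most $(2d+1)g^{-d}$, independently of its gap. By the choice of $H$, level $0$ contributes at most
\[
(2H+1)g^{-H}T\le(2H+1)2^{-H}\sqrt{TL}\le2\sqrt{TL}.
\]
By Proposition~\ref{prop:level}, the other levels contribute at most
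\[
C\sum_{d=0}^{H-1}(2d+1)g^{-d}\,b_{H-d}\,T\le C\eps_HT\sum_{d\ge0}(2d+1)2^{-d}\le C\sqrt{TL}.
\]
As $L=O(\log n)$ for $n\ge2$, this proves the regret bound. Each round computes one rule, using $O(nT)$ arithmetic operations.
\end{proof}

\section{Conclusion and Future Direction}

When the arrival order follows an oblivious schedule, prefix feedback costs a factor of order $\sqrt{\log n}$ over full feedback, and this is exact whenever $n$ is at most polynomial in $T$. When the schedule is adaptive, polynomial dependence on $n$ is unavoidable under either kind of feedback. Our bounds leave two questions. The first is whether $O(\sqrt{T\log T})$ is attainable on oblivious schedules for arbitrarily large $n$. The second is whether $1/4$ is the correct exponent of $n$ on adaptive schedules.

\appendix

\section{Proof of the Fourth-Moment Bound}\label{app:moment}

We prove \eqref{eq:fourth} for a fixed order, fixed counts $m_i\ge p$, and a fixed position $k$. Let $F_i$ and $\wh F_i$ be the distribution functions of $D_i$ and $\wh D_i$.

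\subsection{The variance of one box}

For $i<n$, the number $U_{i+1}$ is the optimal empirical reward, bonus included, from the positions after $i$. One available rule takes the first value above $u$, or the last value if there is none. Since $B$ is nondecreasing,
\[
U_{i+1}\ge B_i+u\Bigl(1-\prod_{j>i}\wh F_j(u)\Bigr)\qquad(0\le u\le1).
\]
This also holds for $i=n$. Hence $Y_i(u)\le u\prod_{j>i}\wh F_j(u)\le1$, and
\[
\E_{D_i}Y_i^2=\int_0^12Y_i(u)(1-F_i(u))\,du\le2v_i,\qquad
v_i:=\int_0^1(1-F_i(u))\prod_{j>i}\wh F_j(u)\,du.
\]

\subsection{The sum of the variances}

Let $\wh D$ be the product of the $\wh D_i$, and let $\wh v_i=\E_{\wh D}w_i(X)$. By \eqref{eq:w}, $v_i$ is the conditional expectation of $\wh v_i$ given the samples of the later boxes. Put
\[
Q=\sum_{i\le k}\frac{v_i}{m_i},\qquad\wh Q=\sum_{i\le k}\frac{\wh v_i}{m_i}=\E_{\wh D}\Gamma_k(X).
\]
We have $Q^2\le2\sum_{i\le k}(v_i/m_i)\sum_{j=i}^kv_j/m_j$. The inner sum depends only on the samples of boxes after $i$, so in expectation the outer factor $v_i$ may be replaced by $\wh v_i$. This gives $\E Q^2\le2\E[\wh QQ]$, and hence $\|Q\|_2\le2\|\wh Q\|_2$.

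Form $p$ complete vectors from the first $p$ samples of each box, and average $\Gamma_k$ over them. This average has the law of $\wh A_k$. Its conditional expectation, given the unordered $m_i$ samples of each box $i$, is $\wh Q$. Jensen's inequality and \eqref{eq:pilot} yield
\[
\|Q\|_2\le2\|\wh A_k\|_2\le2\eps^2a_k.
\]

\subsection{A backward martingale}

We use the following inequality \citep[Theorem~21.1]{burk}. If a martingale $(f_s)$ starts at zero and has increments $d_s$, then
\[
\E\max_s|f_s|^4\le C\,\E\Bigl(\sum_s\E[d_s^2\mid\text{past}]\Bigr)^2+C\,\E\max_s|d_s|^4.
\]
The $i$th summand of $M_k$ equals $\E_{\wh D_i}Y_i-\E_{D_i}Y_i$. The function $Y_i$ depends only on the pilot and on the samples of later boxes. Reveal the pilot and the samples after position $k$. Then reveal the samples at positions $k,k-1,\dots,1$ one at a time, and let a sample $x$ of box $i$ contribute the increment $(Y_i(x)-\E_{D_i}Y_i)/m_i$.

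This is a martingale. Its increments are at most $1/p\le\eps$ in absolute value, and its conditional variances sum to at most $2Q$. Every $M_j$ with $j\le k$ is a difference of two of its values. Therefore $\E(M_k^*)^4\le C(\E Q^2+\eps^4)\le C\eps^4a_k^2$, which is \eqref{eq:fourth}.

\section{Sample Counts within a Level}\label{app:counts}

Fix a level $\ell$ and a box $i$, and let $s_i^\ell$ be the number of stored samples. Consider a round before the first shortage. Given the history, let
\[
q=\sum_{j\le\ell}\alpha_j\,\Pp\bigl(R_t^{j-1}\text{ observes box }i\bigr).
\]
Then $m_i^\ell$ increases with probability $q$, and $s_i^\ell$ increases with probability $2q$. These events are disjoint. Since $2\cdot q+\frac12\cdot2q+(1-3q)=1$, the process $2^{m_i^\ell-s_i^\ell}$, stopped at the first shortage, is a nonnegative martingale. It starts at $2^{-p_\ell}$. By the maximal inequality and a union bound, a shortage occurs with probability at most $nH2^{-p_1}$.

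The minimality of $H$ gives $\alpha_1=\bigl((g/2)^{-H}\bigr)^{32/31}\ge c(L/T)^{3/4}$, and so
\[
p_1\ge\sqrt{\alpha_1TL}\ge cL\,(T/L)^{1/8}.
\]
On the other hand, $H\le T$ implies $\log(nHT)\le3L+2\log(T/L)$. Once $T/L$ exceeds a universal constant, we conclude that $nH2^{-p_1}\le1/T$.

\end{document}
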